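# Minimax Uniform Learning Rates for Conditional Mean Embeddings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately a conditional mean embedding can be learned, uniformly in the conditioning variable, when the embedding operator is merely bounded on an interpolation space. For every bounded interpolation kernel, we identify the minimax uniform risk with an explicit entropy number, up to one factor of $\log n$. We deduce that the uniform exponent of Talwai, Shameli and Simchi-Levi cannot be improved under their assumptions. We then find the exact worst-case rate for every polynomial growth order of the metric entropy of the input space. For an intermediate range of orders, the standard ridge estimator is polynomially suboptimal however it is regularized, and becomes optimal once the query point is rounded to a net.

## 1 INTRODUCTION

A conditional mean embedding (CME) represents the law of $Y$ given $X=x$ by an element $\mu_{Y|x}$ of a reproducing kernel Hilbert space (RKHS). In reinforcement learning and related applications, an estimate of $\mu_{Y|x}$ is queried at points chosen by an algorithm. An average error bound says little about such points, so one wants a bound that holds for all $x$ at once.

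Talwai et al. (2022, Corollary 5.1) obtained such a bound in the misspecified setting, building on Fischer and Steinwart (2020). Suppose that the kernel eigenvalues decay like $i^{-1/p}$, that the interpolation space of order $\alpha$ embeds in $L^\infty$, and that the CME operator is bounded on the space of order $\beta>\alpha$. Up to logarithms, their uniform rate is
$$n^{-\frac{\beta-\alpha}{2(\beta+p)}}.\tag{1}$$
They left lower bounds open. Li et al. (2022) and Jin et al. (2023) later proved lower bounds in Hilbertian interpolation norms. These do not settle (1), since the uniform norm is weaker than the norm through which (1) is derived. In fact, (1) looks loose. For Sobolev kernels $\alpha$ can approach $p$, yet the minimax rate is the faster $(\log n/n)^{(\beta-p)/(2\beta)}$ (Nemirovski, 2000).

Uniform errors have mostly been studied for scalar responses. Chen et al. (2023) bound them in terms of the kernel spectrum. Cheng et al. (2026) and Hou and Li (2026) prove sharp or nearly sharp rates for regular kernels on finite-dimensional domains. The preprint arXiv:2612.09358 bounds the uniform error of ridge regression using covering numbers of the input space. For general convex classes, Donoho (1994) characterizes the risk of estimating one linear functional. Applying that theory point by point loses a factor $\sqrt{\log|\mathcal X|}$ (see Juditsky and Nemirovski, 2020), which can be polynomial in $n$ even after $\mathcal X$ is discretized.

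Here we characterize the minimax uniform risk within a factor of $\log n$, with no assumption on eigenvalue decay, smoothness or dimension (Theorem 1). We use this to prove that the exponent in (1) is optimal throughout its parameter range, and to find exactly how much it improves on smaller input spaces (Theorem 2). We also determine when ridge regression attains the improved rate (Theorem 3). To our knowledge, the characterization and the lower bounds for large input spaces are new even for scalar regression.

Several ingredients are borrowed. Chaining with a family of distances is due to Talagrand (2014). Bartl and Mendelson (2025) estimate each link of a chain separately, for uniform mean estimation. The passage from global to local packings follows Yang and Barron (1999), and one of our examples uses Sidon's classical property of lacunary series.

## 2 MODEL AND PRELIMINARIES

### 2.1 Problem Statement

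We observe independent copies $(x_t,y_t)_{t\le n}$ of $(X,Y)\in\mathcal X\times\mathcal Y$, where $X\sim\nu$. Let $k$ and $l$ be bounded measurable kernels on $\mathcal X$ and $\mathcal Y$, with separable RKHSs $\mathcal H_K$ and $\mathcal H_L$, and let $l(y,y)\le1$. The target is $\mu_{Y|x}=\mathbb E[l(Y,\cdot)\mid X=x]$.

Write $k_x=k(x,\cdot)$ and $C=\mathbb E[k_X\otimes k_X]$, and let $\hat C$ be the empirical version of $C$. The ridge estimator is
$$\hat\mu^\lambda_{Y|x}=\sum_{t=1}^n w_t(k_x)\,l(y_t,\cdot),\qquad w_t(v)=\frac1n\langle k_{x_t},(\hat C+\lambda)^{-1}v\rangle_K .\tag{2}$$
The choice $\mathcal Y\subset[-1,1]$, $l(y,y')=yy'$ gives scalar regression.

**Remark (Proofs).** Proofs omitted from the main text are given in the appendices.

**Remark (Notation).** Constants in $\lesssim$ and $\asymp$ depend neither on $n$ nor on the conditional distribution, and $O_P$ is uniform in the same sense. Expectations of suprema are outer expectations. We put $\|f\|_n^2=n^{-1}\sum_tf(x_t)^2$ and $d_K(x,x')=\|k_x-k_{x'}\|_K$.

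### 2.2 Mathematical Preliminaries

As in Talwai et al. (2022), we take the embedding of $\mathcal H_K$ in $L^2(\nu)$ to be injective. Then $k(x,x')=\sum_i\mu_ie_i(x)e_i(x')$ for all $x,x'$, where the $e_i$ are orthonormal in $L^2(\nu)$ and the $\mu_i>0$ are nonincreasing (Steinwart and Scovel, 2012).

The interpolation space $\mathcal H_K^\beta$ consists of the functions $f=\sum_ic_ie_i$ with $\|f\|_\beta^2=\sum_ic_i^2\mu_i^{-\beta}<\infty$. Its kernel is $k^\beta(x,x')=\sum_i\mu_i^\beta e_i(x)e_i(x')$. When $k^\beta$ is bounded, these expansions converge at every point.

**Definition 2.1.** Let $\mathcal P$ be the set of conditional distributions for which $x\mapsto\langle g,\mu_{Y|x}\rangle_L$ has $\mathcal H^\beta_K$-norm at most $B$ whenever $\|g\|_L\le1$. The *minimax uniform risk* is
$$R_n=\inf_{\hat\mu}\ \sup_{\mathcal P}\ \mathbb E\sup_{x\in\mathcal X}\|\hat\mu_{Y|x}-\mu_{Y|x}\|_L .$$
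The estimators in the infimum may depend on $k,l,\nu,\beta$ and $B$.

Membership in $\mathcal P$ is the operator-norm condition $\|C^\beta_{Y|X}\|\le B$ of Talwai et al. (2022, Lemma 3). No Hilbert–Schmidt condition is imposed.

### 2.3 Entropy Numbers on Interpolation Spaces

Adjoin a point $*$ to $\mathcal X$, set $e_i(*)=0$ and $\mu_{Y|*}=0$, and write $\mathcal X_*=\mathcal X\cup\{*\}$.

**Definition 2.2.** For $0\le j\le J=\lceil\log_2n\rceil$, let $N_j=2^{2^j-1}$ and
$$d_j(x,x')^2=\sum_i\min\Big\{\mu_i^\beta,\frac{2^j}{n}\Big\}\big(e_i(x)-e_i(x')\big)^2 .$$
Let $\varepsilon_j$ be the infimum of the radii for which at most $N_j$ closed $d_j$-balls, centered in $\mathcal X_*$, cover $\mathcal X_*$.

Up to a factor $\sqrt2$, $d_j(x,x')$ is the largest increment $f(x)-f(x')$ subject to $\|f\|_\beta\le1$ and $n\|f\|^2_{L^2}\le2^j$. Informally, it is the largest increment that can stay hidden among $N_j$ alternatives. We will repeatedly use
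$$d_{j-1}\le d_j\le\sqrt2\,d_{j-1}.\tag{3}$$

### 2.4 Assumptions

**Assumption 1.** $\mu_i\asymp i^{-1/p}$ for some $0<p<1$.

**Assumption 2.** $\sup_xk^\alpha(x,x)\le A^2$ for some $p<\alpha\le1$.

**Assumption 3.** $\sup_xk^\beta(x,x)\le D^2$ for some $D\ge1$, and the conditional distribution lies in $\mathcal P$.

**Assumption 4.** There are $y_\pm\in\mathcal Y$ with $u=\frac12(l(y_+,\cdot)-l(y_-,\cdot))\ne0$. Moreover, either $l(y_+,\cdot)=-l(y_-,\cdot)$, or the constant function satisfies $\|1\|_\beta\le B/2$.

**Assumption 5.** Let $r\in[0,\infty]$. For $0<\rho\le1$, the space $(\mathcal X,d_K)$ has a $\rho$-net whose log-cardinality is $\lesssim\rho^{-r}$ if $0<r<\infty$, and $\lesssim\log(e/\rho)$ if $r=0$. The value $r=\infty$ imposes no condition.

#### 2.4.1 Discussion/Comparison of Assumptions

For $\beta>\alpha$, Assumptions 1–3 are those of Talwai et al. (2022). Assumption 2 then gives, for all $x$ and $\lambda>0$,
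$$\sum_i\frac{\mu_i\,e_i(x)^2}{\mu_i+\lambda}\le A^2\lambda^{-\alpha},\qquad\sum_{\mu_i\le\lambda}\mu_i^\beta e_i(x)^2\le A^2\lambda^{\beta-\alpha}.\tag{4}$$

Assumption 4 keeps $\mathcal P$ from being trivial and is used only for lower bounds. The fourth assumption of Talwai et al. is instead an operator moment condition on the noise. Our upper bounds do not need it, because $l$ is bounded. Every distribution in our lower bounds satisfies it, with $R=2$ and $V=4\,u\otimes u$ in their notation, because its noise has the form $cu$ with $|c|\le2$.

Assumption 5 is the one additional parameter. Every Hölder continuous kernel on a bounded subset of $\mathbb R^d$ satisfies it with $r=0$. Positive $r$ is typical of functional inputs.

#### 2.4.2 Example: Stationary and Gaussian Kernels

Let $\nu$ be uniform on the circle $\mathbb R/\mathbb Z$, and let
$$k(x,x')=1+2\sum_{N\ge1}b_N\cos2\pi N(x-x').$$
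The choice $b_N=N^{-1/p}$ gives a periodic Sobolev kernel. Raising $b_{8^i}$ to $i^{-1/p}$ for each $i\ge1$ gives what we call the *lacunary kernel*. Both are continuous, stationary and universal. They have the same bounded eigenfunctions, and both satisfy Assumption 1, and Assumption 2 for every $\alpha>p$.

Our second example is the *Gaussian kernel* $\exp(-\|x-x'\|^2_{\ell^2})$ on functional inputs $x=(i^{-1/(2p)}\omega_i)_{i\ge1}$, where the $\omega_i$ are independent uniform signs. Proposition 4 shows that the lacunary and Gaussian kernels both have the slow exponent in (1).

## 3 TECHNICAL CONTRIBUTIONS

Our first result applies to each kernel and marginal individually.

**Theorem 1.** Under Assumptions 3 and 4, there are $c,K>0$, depending only on $B$, $D$ and $\|u\|_L$, such that for every $n$,
$$c\max_{0\le j\le J}\varepsilon_j\ \le\ R_n\ \le\ K\sum_{j=0}^J\varepsilon_j .$$

The two sides differ by a factor of order at most $\log n$, and the output kernel enters only through the constants. The upper bound is attained by a weighted average of the $l(y_t,\cdot)$. It approximates $x$ by a chain of net points and estimates each increment along the chain with its own regularization.

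**Corollary 1.1.** Under Assumptions 3 and 4, $R_n\to0$ if and only if $\{k^\beta(x,\cdot):x\in\mathcal X\}$ is totally bounded in $\mathcal H_K^\beta$.

To state explicit rates, put
$$h=\min\Big\{p,\frac{r(1-\alpha)}2\Big\},\qquad\lambda_n=\begin{cases}n^{-1/(\beta+h)},&r>0,\\(\log n/n)^{1/\beta},&r=0,\end{cases}$$
with $h=p$ when $r=\infty$. Let $\pi(x)$ be a nearest point to $x$ in the net of Assumption 5 with radius $\lambda_n^{(1-\alpha)/2}$. When $r=\infty$, let $\pi(x)=x$.

**Theorem 2.** Let $0<p<\alpha\le1$ and $r\in[0,\infty]$, with $\alpha<1$ if $r<\infty$.

(a) If Assumptions 1–3 and 5 hold and $\alpha<\beta\le1$, then $R_n\lesssim\lambda_n^{(\beta-\alpha)/2}$ and
$$\sup_x\|\hat\mu^{\lambda_n}_{Y|\pi(x)}-\mu_{Y|x}\|_L=O_P\big(\lambda_n^{(\beta-\alpha)/2}\big).$$

(b) There are $k$ and $\nu$ satisfying Assumptions 1, 2 and 5, with $\alpha$ the smallest admissible exponent, such that
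$$R_n\gtrsim\lambda_n^{(\beta-\alpha)/2}$$
for every $\beta>\alpha$, every $B\ge2$ and every nonconstant output kernel.

Taking $r=\infty$ settles the optimality of (1).

**Corollary 2.1.** For all $0<p<\alpha\le1$ and $\alpha<\beta<2$, no estimator improves on the exponent in (1) under the assumptions of Talwai et al. (2022).

By contrast, for $\beta\le1$ the exponent in (1) is never optimal for a Hölder kernel on a bounded subset of $\mathbb R^d$. There Theorem 2 gives $(\log n/n)^{(\beta-\alpha)/(2\beta)}$.

**Remark.** Every point has positive mass in the example of part (b), so the lower bound also holds for the essential supremum. In the same example $R_n\not\to0$ when $\beta=\alpha$, so the strict inequality $\beta>\alpha$ is needed.

The estimator in part (a) does not use $\nu$, but it rounds the query point. The next result says when this matters. Put
$$\bar h=\begin{cases}1-\alpha+p-2p/r,&2<r<2p/(1-\alpha),\\h,&\text{otherwise.}\end{cases}$$
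In the first case, $\bar h-h=(r/2-1)(2p/r-1+\alpha)>0$.

**Theorem 3.** Let $0<p<\alpha<\beta\le1$. Put $\bar\lambda_n=n^{-1/(\beta+\bar h)}$ for $r>0$, and $\bar\lambda_n=\lambda_n$ for $r=0$.

(a) Under Assumptions 1–3 and 5,
$$\sup_x\|\hat\mu^{\bar\lambda_n}_{Y|x}-\mu_{Y|x}\|_L=O_P\big(\bar\lambda_n^{(\beta-\alpha)/2}\big),$$
with an extra factor $\log n$ when $r=2$.

(b) If $2<r<2p/(1-\alpha)$, there are $k,l,\nu$ satisfying Assumptions 1–5, a constant $c>0$ and a sequence of distributions in $\mathcal P$ under which, with probability tending to one,
$$\sup_x\ \inf_{\lambda>0}\ \|\hat\mu^\lambda_{Y|x}-\mu_{Y|x}\|_L\ \ge\ c\,\bar\lambda_n^{(\beta-\alpha)/2}.$$

The infimum in part (b) is inside the supremum. Ridge regression therefore stays suboptimal even if an oracle that knows the truth chooses $\lambda$ separately at every point. For $\beta\le1$, the worst-case exponents of $1/n$ are as follows, where $r_*=2p/(1-\alpha)$.

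| Entropy order | Best estimator | Ridge estimator |
|---|---|---|
| $r\le2$ and $r<r_*$ | $\dfrac{\beta-\alpha}{2\beta+r(1-\alpha)}$ | the same |
| $2<r<r_*$ | $\dfrac{\beta-\alpha}{2\beta+r(1-\alpha)}$ | $\dfrac{\beta-\alpha}{2(\beta+1-\alpha+p-2p/r)}$ |
| $r\ge r_*$ | $\dfrac{\beta-\alpha}{2(\beta+p)}$ | the same |

Finally, the slow exponent occurs for the kernels of Section 2.4.2.

**Proposition 4.** Let $p<\beta\le1$ and suppose Assumption 4 holds. For the lacunary kernel, $R_n\asymp n^{-(\beta-p)/(2(\beta+p))}$. For the Gaussian kernel on functional inputs, $R_n=n^{-(\beta-p)/(2(\beta+p))+o(1)}$.

The lacunary and Sobolev kernels thus have polynomially different uniform risks, although they share $p$, $\alpha$ and their eigenfunctions.

### 3.1 Proof of Theorem 2(a)

Let $\alpha<\beta\le1$ and $n^{-1/\beta}\le\lambda\le1$. Let $G$ be the event that
$$\frac12\le\frac{\|f\|_n^2+\lambda^\gamma\|f\|_\gamma^2}{\|f\|_{L^2}^2+\lambda^\gamma\|f\|_\gamma^2}\le\frac32\qquad\text{for }\gamma\in\{\beta,1\}\text{ and all nonzero }f\in\mathcal H_K^\gamma.$$
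Apply Lemma C.3 to the kernel $k^\gamma$, with exponent $\alpha/\gamma$, regularization $\lambda^\gamma$ and $s=\log2n$. Since $n\lambda^\alpha\ge n^{1-\alpha/\beta}$, we obtain $\mathbb P(G^c)\le2/n$ for large $n$.

With $\xi_t=l(y_t,\cdot)-\mu_{Y|x_t}$ and $S(v)=\sum_tw_t(v)\xi_t$, the error splits as
$$\hat\mu^\lambda_{Y|x}-\mu_{Y|x}=\Big(\sum_tw_t(k_x)\mu_{Y|x_t}-\mu_{Y|x}\Big)+S(k_x).$$

#### 3.1.1 Bounding the Bias

The event $G$ controls the whole unit ball of $\mathcal H_K^\beta$ at once. This is why boundedness of the CME operator suffices, with no logarithmic loss.

**Lemma 5.** On $G$, $\ \sup_x\|\sum_tw_t(k_x)\mu_{Y|x_t}-\mu_{Y|x}\|_L\le5AB\lambda^{(\beta-\alpha)/2}$.

Rounding adds an error of the same order. If $d_K(x,x')^2\le\lambda^{1-\alpha}$, then splitting the spectrum at $\lambda$ and using (4) gives
$$\|\mu_{Y|x}-\mu_{Y|x'}\|_L^2\le B^2\big(\lambda^{\beta-1}d_K(x,x')^2+4A^2\lambda^{\beta-\alpha}\big)\lesssim\lambda^{\beta-\alpha}.\tag{5}$$

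#### 3.1.2 Bounding the Variance

Write $|v|_\lambda=\|(C+\lambda)^{-1/2}v\|_K$. Then
$$|k_x|_\lambda\le A\lambda^{-\alpha/2},\qquad|k_x-k_{x'}|_\lambda\le\lambda^{-1/2}d_K(x,x'),\tag{6}$$
where the first bound is (4).

**Lemma 6.** For every nonrandom set $V\subset\mathcal H_K$, finite or not,
$$\mathbb E\Big[1_G\sup_{v\in V}\|S(v)\|_L\Big]\lesssim\sup_{v\in V}|v|_\lambda\ \sqrt{\frac{\min\{\log(2|V|),\ \lambda^{-p}\}}{n}}.$$

Take $\lambda=\lambda_n$ and $V=\{k_{\pi(x)}:x\in\mathcal X\}$. The minimum is $\lesssim\lambda^{-h}$ if $r>0$, and $\lesssim\log n$ if $r=0$. In both cases it is $\lesssim n\lambda^\beta$. Lemmas 5 and 6, with (5) and (6), therefore give
$$\mathbb E\Big[1_G\sup_x\|\hat\mu^{\lambda}_{Y|\pi(x)}-\mu_{Y|x}\|_L\Big]\lesssim\lambda^{(\beta-\alpha)/2}.$$
Markov's inequality yields the $O_P$ bound. Projecting the estimate onto the unit ball of $\mathcal H_L$ cannot increase its error, and caps that error at $2$ on $G^c$. This gives the bound on $R_n$. ∎

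## 4 DISCUSSION

Eigenvalue decay, the embedding exponent and the source condition do not determine the uniform learning rate of a CME. The rate (1) is the best that these three quantities can guarantee. The actual rate also depends on how many query points can be distinguished at each noise level, which is what the numbers $\varepsilon_j$ measure.

Some questions remain. Theorem 1 leaves a logarithmic gap, and its estimator uses $\nu$. The upper bounds of Theorems 2 and 3 cover the misspecified and classical cases $\beta\le1$, and we have not determined the dependence on $r$ for $\beta>1$. Our nets can be exponentially large, and we make no claim about the cost of rounding to them.

## A Proof of Theorem 1

**Upper bound.** We first estimate a single increment. Fix $j$ and $x,x'\in\mathcal X_*$, write $d=d_j(x,x')$, and let $I$ be the finite set $\{i:\mu_i^\beta>2^j/n\}$. Define
$$\phi=\sum_{i\in I}\big(e_i(x)-e_i(x')\big)e_i,\qquad\hat\Delta_j(x,x')=\frac1n\sum_t\phi(x_t)\,l(y_t,\cdot).$$
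Then $\|\phi\|_{L^2}^2\le nd^2/2^j$. Since $\sum_{i\in I}e_i(z)^2\le nD^2/2^j$ for all $z$, Cauchy–Schwarz gives $\sup|\phi|\le nDd/2^j$.

Let $\|g\|_L\le1$ and expand $\langle g,\mu_{Y|\cdot}\rangle_L=\sum_ic_ie_i$. By orthonormality,
$$\big|\langle g,\ \mu_{Y|x}-\mu_{Y|x'}-\mathbb E\hat\Delta_j(x,x')\rangle_L\big|=\Big|\sum_{i\notin I}c_i\big(e_i(x)-e_i(x')\big)\Big|\le Bd .$$
With Lemma C.1, we obtain with probability at least $1-2e^{-s}$
$$\|\hat\Delta_j(x,x')-(\mu_{Y|x}-\mu_{Y|x'})\|_L\le d\Big(B+\frac{2Ds}{2^j}+\sqrt{\frac{2s}{2^j}}\Big).\tag{7}$$

Now fix $\eta>0$. For each $j$, choose a $d_j$-net of $\mathcal X_*$ with at most $N_j$ points and radius $\varepsilon_j'=\varepsilon_j+\eta$. Let $\pi_j$ be its nearest-point map, put $\pi_{-1}\equiv*$, and define
$$\hat\mu_{Y|x}=\sum_{j=0}^J\hat\Delta_j(\pi_jx,\pi_{j-1}x).$$
By (3), $d_j(\pi_jx,\pi_{j-1}x)\le\varepsilon'_j+\sqrt2\,\varepsilon'_{j-1}$ for $j\ge1$. The net at level $0$ is a single point whose ball contains $*$, so $d_0(\pi_0x,*)\le\varepsilon_0'$.

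As $x$ varies, at most $\exp(2^{j+1})$ pairs $(\pi_jx,\pi_{j-1}x)$ occur. Apply (7) with $s=2^{j+1}+s'$ and take a union bound. With probability at least $1-2e^{-s'}$, the error on every such pair is at most its $d_j$-length times
$$B+2D(2+s')+\sqrt{2(2+s')}.$$
Integrating over $s'\ge0$ and summing over $j$ gives
$$\mathbb E\sup_x\|\hat\mu_{Y|x}-\mu_{Y|\pi_Jx}\|_L\lesssim(B+D)\sum_j\varepsilon_j'.$$

Finally, $\mu_i^\beta\le\int k^\beta(x,x)\,d\nu\le D^2$ and $2^J\ge n$, so
$$\|k^\beta(x,\cdot)-k^\beta(x',\cdot)\|_\beta\le D\,d_J(x,x').\tag{8}$$
Hence $\|\mu_{Y|x}-\mu_{Y|\pi_Jx}\|_L\le BD\varepsilon_J'$. Letting $\eta\to0$ proves the upper bound.

**Lower bound.** Let $\varepsilon=\varepsilon_j$ be the largest of the entropy numbers, and assume $\varepsilon>0$. Put
$$\Phi(x)=\big(\min\{\mu_i^\beta,2^j/n\}^{1/2}e_i(x)\big)_i\in\ell^2,$$
so that $d_j(x,x')=\|\Phi(x)-\Phi(x')\|$. For $\|\theta\|\le1$, the function $f=\langle\theta,\Phi(\cdot)\rangle$ satisfies $\|f\|_\beta\le1$, $\ n\|f\|_{L^2}^2\le2^j$ and $f(*)=0$.

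If $j=0$, the ball of radius $\varepsilon/2$ around $*$ misses some $x$. The choices $\theta=\pm\Phi(x)/\|\Phi(x)\|$ give two functions that differ by at least $\varepsilon$ at $x$. Lemma D.1 with $M=2$ gives $R_n\gtrsim\varepsilon$.

Let $j\ge1$. No $N_j$ balls of radius $\varepsilon/2$ cover $\mathcal X_*$, so we can greedily choose $N_j$ points at mutual $d_j$-distance greater than $\varepsilon/2$. On the other hand, $\varepsilon_{j-1}\le\varepsilon$, so by (3) at most $N_{j-1}$ balls of $d_j$-radius $2\varepsilon$ cover $\mathcal X_*$. One of these balls, with center $z_0$, contains at least
$$M=N_j/N_{j-1}=2^{2^{j-1}}$$
of the chosen points. Call $M$ of them $z_1,\dots,z_M$.

Let $f_a$ correspond to $\theta_a=(\Phi(z_a)-\Phi(z_0))/(2\varepsilon)$. For $a\ne b$,
$$(f_a-f_b)(z_a)-(f_a-f_b)(z_b)=\frac{d_j(z_a,z_b)^2}{2\varepsilon}\ge\frac\varepsilon8 .$$
Thus $\sup_{\mathcal X}|f_a-f_b|\ge\varepsilon/16$. Since $2^j\le3\log M$, Lemma D.1 again gives $R_n\gtrsim\varepsilon$. ∎

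**Proof of Corollary 1.1.** If the set is not totally bounded, (8) keeps $\varepsilon_J$ bounded away from zero, and Theorem 1 applies.

Otherwise, fix a finite $\rho$-net of the set, and estimate $\mu_{Y|x}$ by $\hat\Delta_0(z,*)$, where $z$ is the nearest net point. By (7), the risk is at most $B\rho$ plus a constant times $\sum_zd_0(z,*)$. This finite sum tends to zero by dominated convergence, and $\rho$ is arbitrary. ∎

## B Proofs of the Remaining Results of Section 3

On $G$ we have $(\hat C+\lambda)^{-1}\preccurlyeq2(C+\lambda)^{-1}$, and therefore
$$n\sum_tw_t(v)^2\le\|(\hat C+\lambda)^{-1/2}v\|_K^2\le2|v|_\lambda^2 .\tag{9}$$

**Proof of Lemma 5.** Testing against unit vectors of $\mathcal H_L$, it suffices to bound $|\sum_tw_t(k_x)f(x_t)-f(x)|$ by $5A\lambda^{(\beta-\alpha)/2}$ whenever $\|f\|_\beta\le1$. Write $f=f_1+f_2$, where $f_1$ contains the components with $\mu_i>\lambda$.

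Since $\|f_1\|_K\le\lambda^{(\beta-1)/2}$, (6) and (9) give
$$\Big|\sum_tw_t(k_x)f_1(x_t)-f_1(x)\Big|=\lambda\,|\langle f_1,(\hat C+\lambda)^{-1}k_x\rangle_K|\le\sqrt2A\lambda^{(\beta-\alpha)/2}.$$
Next, $\|f_2\|_{L^2}^2\le\lambda^\beta$, so $\|f_2\|_n^2\le3\lambda^\beta$ on $G$. By Cauchy–Schwarz, (6) and (9),
$$\Big|\sum_tw_t(k_x)f_2(x_t)\Big|\le\sqrt6A\lambda^{(\beta-\alpha)/2}.$$
Finally, $|f_2(x)|\le A\lambda^{(\beta-\alpha)/2}$ by (4), and $\sqrt2+\sqrt6+1<5$. ∎

**Proof of Lemma 6.** Given the inputs, the $\xi_t$ are independent and centered, with $\|\xi_t\|_L\le2$. On $G$, Lemma C.2 and (9) bound the conditional probability of $\|S(v)\|_L>s$ by $2\exp(-ns^2/(16|v|_\lambda^2))$. A union bound and integration give the estimate with $\log(2|V|)$.

For the other estimate, write $S(v)=\Xi(\hat C+\lambda)^{-1/2}v$, where $\Xi=n^{-1}\sum_t\xi_t\otimes(\hat C+\lambda)^{-1/2}k_{x_t}$. Cross terms vanish in conditional expectation, so
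$$\mathbb E\big[1_G\|\Xi\|_{\rm HS}^2\big]\le\frac8n\,\mathbb E|k_X|_\lambda^2=\frac8n\sum_i\frac{\mu_i}{\mu_i+\lambda}\lesssim\frac{\lambda^{-p}}n .$$
By (9), $\|S(v)\|_L\le\sqrt2\,\|\Xi\|_{\rm HS}|v|_\lambda$ on $G$ for all $v$, which completes the proof. Only the upper bound in Assumption 1 was used. ∎

**Proof of Theorem 2(b).** *Construction.* For $m\ge1$, put $\tau_m=2^{-m/p}$ and $q_m=2^{\lfloor mh/p\rfloor}\asymp\tau_m^{-h}$. Level $m$ of $\mathcal X$ consists of $2^m/q_m$ disjoint copies of the cube $\{\pm1\}^{q_m}$. Give each copy mass $\nu_m=c_0q_m\tau_m^\alpha$, spread uniformly. The total mass is $c_0\sum_m2^{m(1-\alpha/p)}$, which is finite because $\alpha>p$. Choose $c_0$ to make it one.

For each cube $Q$ at level $m$ and each $i\le q_m$, let $e_{Q,i}$ equal $\nu_m^{-1/2}\omega_i$ at $\omega\in Q$, and zero outside $Q$. These functions and the constant $1$ are orthonormal. Define $k$ by giving $e_{Q,i}$ the eigenvalue $\tau_m$ and the constant the eigenvalue $1$.

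*Assumptions.* The eigenvalue $\tau_m$ has multiplicity $2^m$, so Assumption 1 holds. Since $\|1\|_\beta=1$, Assumption 4 holds for $B\ge2$. On level $m$,
$$k^\gamma(x,x)=1+\tau_m^{\gamma-\alpha}/c_0 ,$$
so $k^\gamma$ is bounded exactly when $\gamma\ge\alpha$.

For Assumption 5 with $r<\infty$, take the least $m$ with $2c_0^{-1/2}\tau_m^{(1-\alpha)/2}\le\rho$. One $\rho$-ball covers all levels from $m$ onward, and the earlier levels contain at most $2^{m+q_m}$ points. Here $m\lesssim\log(e/\rho)$ and $q_m\lesssim\rho^{-2h/(1-\alpha)}\le\rho^{-r}$, as required.

*Risk for $r>0$.* Take the largest $m$ with $\tau_m^\beta\ge q_m/n$. Then $\tau_m\asymp\lambda_n$ and $q_m/n\asymp\lambda_n^\beta$. For large $n$, Lemma D.2 applied to one cube at this level gives
$$R_n\gtrsim\frac{q_m}{\sqrt{n\nu_m}}=\Big(\frac{q_m}{c_0n\tau_m^\alpha}\Big)^{1/2}\asymp\lambda_n^{(\beta-\alpha)/2}.$$

*Risk for $r=0$.* Now $q_m=1$. Take the largest $m$ with $\tau_m^\beta\ge m/n$, so that $m\asymp\log n$ and $\tau_m\asymp\lambda_n$. Let $j=\lfloor\log_2m\rfloor$. Choosing one point from each cube at level $m$ gives $2^m>N_j$ points at mutual squared $d_j$-distance $2^{j+1}/(n\nu_m)\asymp\lambda_n^{\beta-\alpha}$. Hence $\varepsilon_j\gtrsim\lambda_n^{(\beta-\alpha)/2}$, and Theorem 1 applies.

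For the remark after Corollary 2.1, note that points in distinct cubes have $k^\alpha$-features at distance $\sqrt{2/c_0}$. Corollary 1.1 then gives $R_n\not\to0$ at $\beta=\alpha$. ∎

**Proof of Theorem 3(a).** Let $\lambda=\bar\lambda_n$. By Lemma 5, it remains to bound $W=\mathbb E[1_G\sup_x\|S(k_x)\|_L]$.

If $h=p$, Lemma 6 and (6) give $W\lesssim(\lambda^{-\alpha-p}/n)^{1/2}=\lambda^{(\beta-\alpha)/2}$.

If $r=0$, use a net of radius $\lambda^{(1+p)/2}$. Apply Lemma 6 once to the features of the net points and once to the remainders. This gives $W\lesssim(\lambda^{-\alpha}\log n/n)^{1/2}+n^{-1/2}\lesssim\lambda^{(\beta-\alpha)/2}$.

Otherwise $0<r<2p/(1-\alpha)$. Let $\rho_m=2^{-m}\lambda^{(1-\alpha)/2}$ for $0\le m\le M$, stopping when $\rho_M\asymp\lambda^{p/r}$. Let $\pi_m$ be the nearest-point map of the $\rho_m$-net in Assumption 5, and write
$$k_x=k_{\pi_0x}+\sum_{m=1}^M(k_{\pi_mx}-k_{\pi_{m-1}x})+(k_x-k_{\pi_Mx}).$$
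For $0\le m\le M$, the $m$-th term has $|\cdot|_\lambda$-norm $\lesssim\rho_m/\sqrt\lambda$ by (6), and ranges over a set of log-cardinality $\lesssim\rho_m^{-r}$. The remainder has norm at most $\rho_M/\sqrt\lambda$, and $\lambda^{-p}\asymp\rho_M^{-r}$. Lemma 6 gives
$$W\lesssim(n\lambda)^{-1/2}\sum_{m=0}^M\rho_m^{1-r/2}.$$
The first summand dominates if $r<2$, and the last dominates if $r>2$. In both cases $W\lesssim(\lambda^{-\alpha-\bar h}/n)^{1/2}=\lambda^{(\beta-\alpha)/2}$. If $r=2$, there are $O(\log n)$ equal summands. ∎

**Proof of Theorem 3(b).** *Construction.* Let $\mathcal Y=\{\pm1\}$ and $l(y,y')=yy'$. Put
$$\tau_m=2^{-m/p},\qquad\sigma_m=\tau_m^{(1-\alpha)/2},\qquad\rho_m=2^{-m/r}.$$
The hypothesis on $r$ gives $\rho_m\le\sigma_m$. We use the linear kernel on a countable subset of $\bigoplus_{m\ge1}\mathbb R^{2^m}$. The $m$-th summand contains two kinds of points:

- the $2^m$ standard basis vectors multiplied by $\sigma_m$, called *atoms*, each of mass $c_0\tau_m^\alpha$;
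- the *cube* of points $(\sigma_m\omega_1,\ 2^{-m/2}\rho_m\omega_2,\dots,2^{-m/2}\rho_m\omega_{2^m})$ with $\omega_i=\pm1$, of total mass $c_0\tau_m^\alpha e^{-2^m}$, spread uniformly.

As before, $c_0$ normalizes $\nu$.

*Assumptions.* The operator $C$ is diagonal, with $2^m$ eigenvalues in $[c_0\tau_m,2c_0\tau_m]$ at level $m$. On that level, $k^\gamma(x,x)\asymp\tau_m^{\gamma-1}\sigma_m^2=\tau_m^{\gamma-\alpha}$. This verifies the conditions on $k$ in Assumptions 1–3, and Assumption 4 is immediate.

For Assumption 5, one $\rho$-ball covers all levels with $\sigma_m\le\rho/3$. The other $O(\log(e/\rho))$ levels contain a number of atoms polynomial in $1/\rho$. A cube with $\rho_m\le\rho/2$ is covered by two balls. Every other cube has dimension $2^m<(2/\rho)^r$, so the total number of their points has logarithm $\lesssim\rho^{-r}$.

*The target.* Choose $m$ with $\tau_m\asymp\bar\lambda_n$. Let $\theta=c_1\tau_m^{(\beta-\alpha)/2}$, and let $\mathbb E[Y\mid X=x]=f(x)$ be $\theta/\sigma_m$ times the first level-$m$ coordinate of $x$. Then $\sup|f|=\theta$ and $\|f\|_\beta\asymp c_1$. For small $c_1$, this defines a member of $\mathcal P$.

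*The estimator.* Both $2^m$ and $N=c_0n\tau_m^\alpha$ grow polynomially in $n$. By Chernoff's inequality and union bounds, with probability tending to one, no point of the level-$m$ cube is sampled and each level-$m$ atom $i$ is sampled $n_i\in[N/2,2N]$ times. Work on this event, and let $\bar y_i$ be the average response at atom $i$.

The operator $\hat C$ is block diagonal across levels and diagonal on level $m$. At the cube point $\omega$, formula (2) therefore becomes
$$\hat\mu^\lambda_{Y|\omega}=\omega_1\kappa_1\bar y_1+b\sum_{i\ge2}\omega_i\kappa_i\bar y_i,\qquad\kappa_i=\frac{n_i}{n_i+n\lambda/\sigma_m^2},\qquad b=\frac{2^{-m/2}\rho_m}{\sigma_m}.$$
Since $n_i\ge n_1/4$, we have $\kappa_i\ge\kappa_1/4$ for every $\lambda$. Take $\omega_1=1$, and choose the other signs so that $\omega_i\bar y_i=-|\bar y_i|$. Then, simultaneously for all $\lambda>0$,
$$\hat\mu^\lambda_{Y|\omega}\le\kappa_1\Big(\bar y_1-\frac b4\sum_{i\ge2}|\bar y_i|\Big).\tag{10}$$

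Given the inputs, the $\bar y_i$ with $i\ge2$ are independent averages of uniform signs. Khintchine's inequality gives $\mathbb E|\bar y_i|\ge(3n_i)^{-1/2}$, and $\operatorname{Var}|\bar y_i|\le1/n_i$. By Chebyshev's inequality, with probability tending to one,
$$b\sum_{i\ge2}|\bar y_i|\gtrsim\frac{b\,2^m}{\sqrt N}\asymp\Big(\frac{\tau_m^{-\alpha-\bar h}}{n}\Big)^{1/2}\asymp\tau_m^{(\beta-\alpha)/2},$$
with constants independent of $c_1$. Also $N^{-1/2}=o(\theta)$ because $\bar h>0$, so $\bar y_1\le2\theta$ with probability tending to one.

For small $c_1$, the right side of (10) is thus negative for every $\lambda$. The true value at $\omega$ is $\theta$, so every ridge estimate has error at least $\theta\asymp\bar\lambda_n^{(\beta-\alpha)/2}$ there. ∎

**Proof of Proposition 4.** *Lacunary kernel.* For either sign, the set where $\pm\cos(2\pi8^ix)\ge1/2$ consists of closed intervals of length $8^{-i}/3$, repeated with period $8^{-i}$. Each such interval contains an interval of either sign for $i+1$. So any finite sign pattern $\omega$ has a point $x$ with $\omega_i\sqrt2\cos(2\pi8^ix)\ge1/\sqrt2$ for all its indices $i$.

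The first $q$ of these eigenfunctions have eigenvalues at least $q^{-1/p}$. Lemma D.2, with a suitable power of two $q\asymp n^{p/(\beta+p)}$, gives
$$R_n\gtrsim q/\sqrt n\asymp n^{-(\beta-p)/(2(\beta+p))}.$$

The proof of Theorem 2(a) uses Assumption 2 only through (4) and the bound on $\mathbb P(G^c)$. Since the eigenfunctions are uniformly bounded, (4) holds with $\alpha=p$ and a suitable constant. The bound on $\mathbb P(G^c)$ follows from any exponent in $(p,\beta)$. Taking $r=\infty$ gives the matching upper bound.

*Gaussian kernel.* Put $t_i=\tanh(2i^{-1/p})$. The kernel factorizes as $c\prod_i(1+t_i\omega_i\omega_i')$, where $c=\prod_i(1+t_i)^{-1}>0$. Its eigenfunctions are the products $\prod_{i\in I}\omega_i$ over finite sets $I$, with eigenvalues $c\prod_{i\in I}t_i$. Lemma D.2 applied to $\omega_1,\dots,\omega_q$ gives the same lower bound.

For every $\gamma>p$, we have $k^\gamma(x,x)=\sum_i\mu_i^\gamma=c^\gamma\prod_i(1+t_i^\gamma)<\infty$. Hence Assumption 2 and the upper bound in Assumption 1 hold with exponents arbitrarily close to $p$. These are all that the proof of Theorem 2(a) needs when $r=\infty$. ∎

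## C Concentration Bounds

We use the following published inequalities in separable Hilbert spaces.

**Lemma C.1** (Smale and Zhou, 2007, Lemma 2). Let $\zeta_1,\dots,\zeta_n$ be i.i.d. with $\|\zeta_t\|\le L$ and $\mathbb E\|\zeta_t\|^2\le\sigma^2$. With probability at least $1-2e^{-s}$,
$$\Big\|\frac1n\sum_t\zeta_t-\mathbb E\zeta_1\Big\|\le\frac{2Ls}n+\sqrt{\frac{2\sigma^2s}n}.$$

**Lemma C.2** (Pinelis, 1994, Theorem 3.5). If the $\zeta_t$ are independent and centered, with $\|\zeta_t\|\le c_t$, then
$$\mathbb P\Big(\Big\|\sum_t\zeta_t\Big\|>s\Big)\le2\exp\Big(-\frac{s^2}{2\sum_tc_t^2}\Big).$$

**Lemma C.3** (Fischer and Steinwart, 2020, Lemma 17). Let a bounded kernel $\tilde k$ satisfy $\sup_x\tilde k^a(x,x)\le A^2$ for some $0<a\le1$. Let $\Sigma$ and $\hat\Sigma$ be its population and empirical covariance operators. For $\lambda>0$ and $s\ge1$, with probability at least $1-2e^{-s}$,
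$$\|(\Sigma+\lambda)^{-1/2}(\hat\Sigma-\Sigma)(\Sigma+\lambda)^{-1/2}\|\le\frac{4T}3+\sqrt{2T},$$
where
$$T=\frac{A^2s}{n\lambda^a}\log\Big(2e\operatorname{tr}\big(\Sigma(\Sigma+\lambda)^{-1}\big)\frac{\|\Sigma\|+\lambda}{\|\Sigma\|}\Big).$$

## D Auxiliary Results

Assumptions 3 and 4 are in force in both lemmas.

**Lemma D.1.** Let $M\ge2$. Suppose $f_1,\dots,f_M$ satisfy $\|f_a\|_\beta\le1$, $\ n\|f_a\|_{L^2}^2\le3\log M$, and $\sup_{\mathcal X}|f_a-f_b|\ge s$ for $a\ne b$. Then $R_n\ge\eta\|u\|_Ls/8$, where $\eta=\min\{B/2,1/(2D),1/7\}$.

*Proof.* Put $f_0=0$. Under $P_a$, let $X\sim\nu$ and let $Y=y_\pm$ with probability $(1\pm\eta f_a(X))/2$. This is well defined because $|f_a|\le D$. The embedding is
$$\mu_{Y|x}=\tfrac12\big(l(y_+,\cdot)+l(y_-,\cdot)\big)+\eta f_a(x)u,$$
so Assumption 4 places the conditional distribution in $\mathcal P$. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence gives
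$$\mathrm{KL}(P_a^{\otimes n}\|P_0^{\otimes n})\le n\eta^2\|f_a\|_{L^2}^2\le\frac{\log M}{16}.$$

For $M\ge3$, Fano's inequality bounds the average error of any test among $P_1,\dots,P_M$ below by $1-\frac1{16}-\frac{\log2}{\log3}>\frac14$. For $M=2$, Pinsker's inequality and the triangle inequality bound the total variation distance by $2\sqrt{(\log2)/32}<1/2$, which gives the same conclusion.

The embeddings are $\eta\|u\|_Ls$-separated in the uniform norm. Hence any estimator errs by at least half this amount, with probability at least $1/4$, under some $P_a$. ∎

**Lemma D.2.** Let $q$ be a power of two with $8\le q\le n$. Suppose that $q$ eigenfunctions, relabeled $e_1,\dots,e_q$, have $\mu_i^\beta\ge q/n$. Suppose also that for each $\omega\in\{\pm1\}^q$ there is a point $z_\omega$ with $\omega_ie_i(z_\omega)\ge s>0$ for all $i\le q$. Then $R_n\gtrsim sq/\sqrt n$.

*Proof.* The Varshamov–Gilbert bound (Tsybakov, 2009, Lemma 2.9) provides at least $2^{q/8}$ sign vectors at mutual Hamming distance at least $q/8$. Choose $j$ with $2^j=q/8$. Any two of the corresponding points satisfy
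$$d_j(z_\omega,z_{\omega'})^2\ge\frac q{8n}\cdot\frac q8\cdot4s^2.$$
There are more than $N_j$ such points, so $\varepsilon_j\ge sq/(8\sqrt n)$. Theorem 1 completes the proof. ∎
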